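# RANK ORDER PROBABILITIES UNDER FIXED ALTERNATIVES AND THE DEFICIENCY OF THE BEST RANK TEST

Claude

*Autonomous unpublished manuscript*

**0. Summary.** The likelihood ratio of the ranks is studied at a fixed two-sample alternative $(F,G)$, with $F,G$ continuous and $m/N=\lambda+O(N^{-1/2})$, $0<\lambda<1$. Its logarithm, centered at its mean, obeys a central limit theorem without further assumptions. Its finer behavior is governed by a weighted Fisher information $J$. If $J<\infty$, an explicit formula gives the probability of the observed rank order with a relative error tending to zero in probability. If also $F\ne G$, the best rank test matches the Neyman–Pearson test of any fixed power after a bounded number of extra observations. If $J=\infty$, the log likelihood lost by ranking tends to infinity, and under a non-degeneracy condition no bounded number of extra observations suffices. Covariates and multivariate ranks are also treated, under random sampling.

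**1. Introduction.** Let $X_1,\dots,X_m$ and $Y_1,\dots,Y_n$ be independent samples from continuous distribution functions $F$ and $G$. Put $N=m+n$, assume $m/N=\lambda+O(N^{-1/2})$ with $0<\lambda<1$, and let $H=\lambda F+(1-\lambda)G$. As Pyke and Shorack (1968) observed, $FH^{-1}$ and $GH^{-1}$ are always absolutely continuous. Call their derivatives $f(t,1)$ and $f(t,0)$, and put $p(t)=\lambda f(t,1)$. If $\nu$ is the Bernoulli law with mean $\lambda$, then

$$\int_0^1 f(t,z)\,dt=\int f(t,z)\,\nu(dz)=1. \tag{1.1}$$

We treat two schemes for generating pairs $(U_i,Z_i)$, $1\le i\le N$.

(F) *Fixed sample sizes.* The pairs are the $(H(X_i),1)$ and the $(H(Y_j),0)$.

(R) *Random sampling.* The pairs are independent with density $f$ with respect to $dt\,\nu(dz)$. Here $\nu$ is any probability on a standard Borel space, and $f\ge0$ is any function satisfying (1.1). This includes regression on a covariate.

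Let $V=(V_1<\dots<V_N)$ be the ordered $U$'s, and $Z_{(i)}$ the label attached to $V_i$. We call $\mathbf Z=(Z_{(1)},\dots,Z_{(N)})$ the *rank order*. Let $P$ be the law of the data, and $P_0$ their law when $f\equiv1$. Under $P_0$, $V$ is independent of $\mathbf Z$ and has the law $\pi$ of uniform order statistics. The likelihood ratios of the data and of the rank order are

$$\Lambda(v,z)=\prod_{i=1}^N f(v_i,z_i),\qquad L(z)=\int\Lambda(v,z)\,\pi(dv). \tag{1.2}$$

In scheme (F), $P(\mathbf Z=z)=L(z)/\binom Nm$. This is the formula of Hoeffding (1951), and the most powerful rank test rejects for large $L$. Set

$$\ell_N=\log\Lambda(V,\mathbf Z),\qquad \Delta_N=\ell_N-\log L(\mathbf Z),\qquad \delta_N=E\Delta_N. \tag{1.3}$$

Thus $\Delta_N$ is the log likelihood lost by ranking. The conditional density of $V$ given $\mathbf Z$, with respect to $\pi$, is $e^{\Delta_N}$. Since $Ee^{-\Delta_N}\le1$, we have $E\Delta_N^-\le1$ and $\delta_N\ge0$. In scheme (R), $\delta_N$ is the mutual information between the ranks and the order statistics. Put $\sigma^2=\lim N^{-1}\operatorname{Var}\ell_N$. By $\sigma<\infty$ we mean $\iint f\log^2f<\infty$, which always holds in scheme (F).

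Regard $\psi(t)=f(t,\cdot)^{1/2}$ as a unit vector of $L_2(\nu)$, whose norm and inner product are written $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. If $\psi$ has a locally absolutely continuous version on $(0,1)$, we use that version and define

$$I(t)=4\|\dot\psi(t)\|^2,\qquad J=\int_0^1 w(t)I(t)\,dt,\qquad w(t)=t(1-t). \tag{1.4}$$

Otherwise $J=\infty$. For two samples, $I$ is the squared derivative of $2\arcsin p^{1/2}$. One finds $J<\infty$ for normal, logistic and Cauchy shifts and for Lehmann alternatives, and $J=\infty$ when $p$ has a jump.

The theorems of Chernoff and Savage (1958) and Pyke and Shorack (1968) give the limit laws of linear rank statistics at fixed alternatives. They do not reach $L$, which is not linear. A closed form for $L$ is available for Lehmann alternatives (Lehmann (1953), Savage (1956); see Lai (1975) for its limit theory). For general alternatives, Berk and Savage (1968) and Hájek (1974) studied the information in the ranks to within $o(N)$. Bickel and van Zwet (1978) computed deficiencies of rank tests, in the sense of Hodges and Lehmann (1970), at smooth alternatives contiguous to the hypothesis, and an integral of the type (1.4) appears in their expansions. Bickel and Ritov (1997) and Hoff, Niu and Wellner (2014) expanded the ratio of rank likelihoods at two neighboring parameter values. Here we determine $\log L$ itself: its fluctuations to within $o_p(N^{1/2})$ whenever $\sigma<\infty$, and its value to within $o_p(1)$ whenever $J<\infty$.

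Section 2 contains lemmas on order statistics, and Section 3 the central limit theorem. Section 4 gives the formula for rank order probabilities and shows that $\Delta_N$ is bounded in probability if and only if $J<\infty$. It also finds the exact order of the loss for a class of rough alternatives. Section 5 treats the best rank test, and Section 6 multivariate ranks.

The letters $c,C$ denote positive constants not depending on $N$, and bounds are asserted for large $N$. We write $h=1/(N+1)$ and $t_i=ih$.

**2. The order statistics.** In scheme (R), given $V=v$, the labels $Z_{(i)}$ are independent with densities $f(v_i,\cdot)$. Call their joint law $P_v$. Scheme (F) is obtained from scheme (R) by conditioning $M=\sum Z_{(i)}$ to equal $m$, an event of probability $\kappa\asymp N^{-1/2}$. This representation was also used by Bickel and van Zwet (1978) and van Zwet (1982).

The following condition is needed only where it is mentioned.

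ASSUMPTION 2.1. In scheme (F), the set $\{0<p<1\}$ has positive measure and $p$ is not a.e. constant on it. In scheme (R), for $t$ in a set of positive measure, $f(t,Z)$ is non-degenerate when $Z$ has density $f(t,\cdot)$.

A *parity class* $\mathcal I$ is the set of odd, or of even, indices $i\le N$. Let $M_{\mathcal I}$ and $\ell_{\mathcal I}$ be the sums of $Z_{(i)}$ and of $\log f(v_i,Z_{(i)})$ over $\mathcal I$.

LEMMA 2.1. *There are sets $\mathcal G_N$ with $\pi(\mathcal G_N^c)\le Ce^{-cN}$ such that the following hold uniformly in $v\in\mathcal G_N$, $\mathcal I$, $k$ and $y$.*

(a) *For two samples with $F,G$ not mutually singular, $P_v(M_{\mathcal I}=k)\le CN^{-1/2}$.*

(b) *Under Assumption 2.1 for scheme (R), $P_v(y\le\ell_{\mathcal I}\le y+1)\le CN^{-1/2}$. Under Assumption 2.1 for scheme (F), $P_v(y\le\ell_{\mathcal I}\le y+1,\ M_{\mathcal I}=k)\le CN^{-1}$.*

PROOF. A set $S$ of positive measure fills more than nine tenths of some interval. Outside an event of exponentially small probability, that interval contains at least $cN$ of the $V_i$, and four fifths of those lie in $S$. The indices in the interval are consecutive. Hence each parity class has at least $cN$ indices with $V_i\in S$.

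We use the Kolmogorov–Rogozin inequality (Petrov (1975), Chapter III): if $r$ terms of a sum of independent variables each give mass at most $1-\epsilon$ to every interval of length $\epsilon$, then the sum gives mass at most $C_\epsilon r^{-1/2}$ to every unit interval. This proves (a) and the first part of (b).

For the second part, take two sets of positive measure on which $p$ has values in disjoint compact subintervals of $(0,1)$. Form $cN$ disjoint pairs in $\mathcal I$, each having one $v_i$ in each set. Condition on the sum of the labels in each pair and on all unpaired labels. This determines $M_{\mathcal I}$. Except with exponentially small probability, at least $cN$ pair sums equal 1, and the inequality applies to the conditional law of $\ell_{\mathcal I}$. Now use (a). □

Suppose (a) applies, and let $Y\ge0$ depend only on $V$ and on the labels of one parity class. Summing over the other labels gives

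$$E_{(\mathrm F)}[Y;\,V\in\mathcal G_N]\le C\,E_{(\mathrm R)}Y. \tag{2.1}$$

So $o_p(1)$ and $O_p(1)$ statements about such variables pass from scheme (R) to scheme (F). If $p$ is bounded away from 0 and 1, the restriction to $\mathcal G_N$ is unnecessary.

When $J<\infty$ we may take $\psi(\cdot,z)$ locally absolutely continuous for a.e. $z$. Then $\dot\psi=0$ a.e. on $\{\psi=0\}$, and $\langle\dot\psi,\psi\rangle=0$ a.e. Define the scores

$$s=\frac{2\dot\psi}{\psi},\qquad \dot\psi_i=\frac{\psi(t_i+h/2)-\psi(t_i-h/2)}h,\qquad s_i=\frac{2\dot\psi_i}{\psi(t_i)}-2\langle\dot\psi_i,\psi(t_i)\rangle, \tag{2.2}$$

setting $s$ and $s_i$ equal to 0 where the denominator vanishes. Under the density $f(t_i,\cdot)$, $s_i$ has mean zero.

Let $\mathbb H=L_2(w(t)\,dt\,\nu(dz))$. We identify an array indexed by $i$ with the step function which takes these values on the cells $|t-t_i|<h/2$ and is zero elsewhere.

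LEMMA 2.2. *Suppose $J<\infty$. Then $(\dot\psi_i)$ and $(\frac12s_i\psi(t_i))$ converge to $\dot\psi$ in $\mathbb H$. If $a_N\to\infty$, then $(s_i\psi(t_i)1\{|s_i|>a_N\})\to0$ in $\mathbb H$. Moreover, for $V$ with law $\pi$,*

$$E\sum_i\|\psi(V_i)-\psi(t_i)-(V_i-t_i)\dot\psi_i\|^2\to0. \tag{2.3}$$

PROOF. On the $i$th cell $w(t)\asymp w(t_i)$, so averaging over cells is uniformly bounded on $\mathbb H$. Approximation by continuous functions gives $(\dot\psi_i)\to\dot\psi$. Next,

$$\tfrac12s_i\psi(t_i)=\dot\psi_i1\{\psi(t_i)>0\}-\langle\dot\psi_i,\psi(t_i)\rangle\psi(t_i).$$

Since $(\psi(t_i))\to\psi$ a.e., the two properties of $\dot\psi$ noted above give the second limit. Consequently $(s_i)\to s$ in measure on $\{\psi>0\}$, which gives the third.

For (2.3) we first show that

$$\sum_iE\big[|V_i-t_i|;\ u\text{ lies between }t_i\text{ and }V_i\big]\le Cw(u). \tag{2.4}$$

By symmetry take $u\le\frac12$. If $u<h$, the sum is at most $hE[T(T+1)/2]\le2u$, where $T$ is binomial $(N,u)$. If $k=u/h\ge1$, the beta moment bound $E|V_i-t_i|^6\le Ci^3h^6$ shows that the $i$th term is at most $Ch\min(i^{1/2},\,i^3|i-k|^{-5})$. Summing separately over $|i-k|\le k^{1/2}$, the remaining $i\le2k$, and $i>2k$ gives $Chk=Cu$.

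For $g\in\mathbb H$ with cell averages $g_i$, consider $E\sum_i\|\int_{t_i}^{V_i}(g(u)-g_i)\,du\|^2$. By the Schwarz inequality, (2.4), and $\operatorname{Var}V_i\le hw(t_i)$, this is at most $C\|g\|_{\mathbb H}^2$. It tends to zero when $g$ is continuous with compact support, and hence for all $g$. Take $g=\dot\psi$. □

Let $V,V'$ be independent with law $\pi$, and define

$$\Sigma_N=\sum_i\|\psi(V_i)-\psi(V_i')\|^2,\qquad \epsilon_N=Ee^{-\Sigma_N/4}.$$

For smooth curves, Hambly and Lyons (2010) found the limit of the related quantity $E\prod\langle\psi(V_i),\psi(V_i')\rangle$ in their work on iterated integrals. We need a converse for merely measurable $\psi$.

LEMMA 2.3. *If $J=\infty$, then $\epsilon_N\to0$.*

PROOF. Let $\mathcal D$ consist of the finite sums of functions $a(t)g(z)$ with $a\in C_c^\infty(0,1)$ and $g\in L_2(\nu)$. Let $\hat H$ be the empirical distribution function of independent uniform variables $U_j$ whose order statistics are $V$. For $\phi\in\mathcal D$, uniformly in $i$,

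$$\phi(t_i)=\phi(V_i)+\dot\phi(V_i)(\hat H(V_i)-V_i)+O_p(h).$$

Projecting the $V$-statistic that arises from the second term, whose kernel is bounded, we get

$$h^{1/2}\sum_i\langle\psi(V_i),\phi(t_i)\rangle=\text{const}_N+h^{1/2}\sum_jA\phi(U_j)+o_p(1).$$

Here $A\phi(t)$ is $\langle\psi(t),\phi(t)\rangle+\int_t^1\langle\psi,\dot\phi\rangle$, centered to have integral zero.

Take $\phi_1,\dots,\phi_r\in\mathcal D$ orthonormal in $L_2(dt\,d\nu)$. By Bessel's inequality,

$$\Sigma_N\ge(1-o(1))\sum_{k\le r}\Big(h^{1/2}\sum_i\langle\psi(V_i)-\psi(V_i'),\phi_k(t_i)\rangle\Big)^2.$$

With $\mathsf S$ the Gram matrix of the $A\phi_k$, the central limit theorem gives

$$\limsup\epsilon_N\le\det(1+\mathsf S)^{-1/2}\le(1+\operatorname{tr}\mathsf S)^{-1/2}.$$

If $\epsilon_N\not\to0$, then $A$ therefore extends to a Hilbert–Schmidt operator.

For $a\in C_c^\infty(0,1)$ we have $\int\dot a\,A\phi=\int\langle\psi,\dot a\phi+a\dot\phi\rangle$. Choose $a=1$ on a given compact interval. Then $\phi\mapsto\int\langle\psi,\dot\phi\rangle$ is $L_2$-bounded for $\phi$ supported there. So $\psi$ has a locally square integrable weak derivative, and $A^*\dot a=-a\dot\psi$.

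Finally choose such $a_j$ so that the $\dot a_j$ form an orthonormal basis of the functions with integral zero. Then $\sum a_j^2=w$, and $J/4=\sum_j\|A^*\dot a_j\|_{L_2}^2<\infty$. □

When $J<\infty$, put

$$\Gamma(v,z)=N^{-1}\sum_{i,j}(v_i\wedge v_j-v_iv_j)\,s(v_i,z_i)\,s(v_j,z_j).$$

In terms of the unordered sample,

$$\Gamma(V,\mathbf Z)=\Big\|N^{-1/2}\sum_i\zeta_i\Big\|_{L_2(0,1)}^2,\qquad\zeta_i=s(U_i,Z_i)\,(1_{(0,U_i)}-U_i). \tag{2.5}$$

In scheme (R) the $\zeta_i$ have mean zero and mean squared norm $J$, so $E\Gamma=J$.

LEMMA 2.4. *Suppose $J<\infty$. For a.e. $z$, the following hold when $g$ is a positive multiple of $\Lambda(\cdot,z)$.*

(a) *If $\int g\,d\pi=1$, $a\ge0$ and $g_a=[(g^{1/2}-a)^+]^2$, then $\int g_a\log g_a\,d\pi\le\int_{g>a^2}\Gamma g\,d\pi$.*

(b) *With an absolute constant $C$, and $\omega(x,\Gamma)=[\Gamma/(2+x)]^{1/2}1\{-1\le x\le1+C\Gamma\}$,*

$$\min\Big\{\int(g-1)^+d\pi,\ \int(1-g)^+d\pi\Big\}\le C\int g\,\omega(\log g,\Gamma)\,d\pi.$$

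PROOF. The law $\pi$ is the image of the uniform law on the unit sphere of $\mathbb C^{N+1}$ under $v_i=\sum_{j\le i}|x_j|^2$. On the sphere, $\nabla v_i\cdot\nabla v_j=4(v_i\wedge v_j-v_iv_j)$. Off the sets $\{x_j=0\}$, the function $g^{1/2}$ is locally in the Sobolev space $W^{1,2}$, and $|\nabla g^{1/2}|^2=N\Gamma g$. Both $g$ and $\Gamma g$ are integrable for a.e. $z$. The excluded sets have codimension two, so $g^{1/2}\in W^{1,2}$ and $g\in W^{1,1}$ on the whole sphere.

The sphere has Ricci curvature $2N$. It therefore satisfies the following two inequalities (Bakry, Gentil and Ledoux (2014), Sections 5.7 and 8.5). First, $\operatorname{Ent}(u^2)\le N^{-1}\int|\nabla u|^2$. Second, a set of measure $q$ or $1-q$, with $q\le\frac12$, has perimeter at least $cN^{1/2}q(\log1/q)^{1/2}$.

The first inequality gives (a), because $\int g_a\le1$.

For (b) let $q(u)=\pi(g>u)$, and note that $|\nabla g|=2(N\Gamma)^{1/2}g$. If $q(1)\ge\frac12$, the second inequality and the coarea formula give

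$$\int(1-g)^+d\pi\le2\int_{1/2}^1(1-q(u))\,du\le C\int_{1/2<g<1}g\,\Gamma^{1/2}\,d\pi,$$

which suffices.

If $q(1)<\frac12$, choose $u^*\in[1,\infty]$ so that

$$b:=\int_1^{u^*}q(u)\,du=\min\Big\{1,\int(g-1)^+d\pi\Big\}.$$

The left side of (b) is at most $b$. For $1<u<u^*$ we have $q(u)\le\min(\frac12,(u-1)^{-1})$, so $\log(1/q(u))\ge c(2+\log u)$. The second inequality and the coarea formula now give

$$b\le C_1\int_{1<g<u^*}g\,[\Gamma/(2+\log g)]^{1/2}\,d\pi.$$

Where $g>e$ and the square root is at most $1/(4C_1)$, the contribution to the right side is at most $\frac12\int(g\wedge u^*-1)^+d\pi=b/2$. Elsewhere $\log g\le1+16C_1^2\Gamma$. Subtracting $b/2$ completes the proof. □

**3. A central limit theorem for the rank likelihood ratio.** In this section we assume only that $\sigma<\infty$. The first lemma is a form of the result of Hájek (1974).

LEMMA 3.1. $\delta_N=o(N)$.

PROOF. Let $a(t,z)$ be bounded away from 0 and $\infty$, uniformly Lipschitz in $t$, and such that $\int a(t,z)\,dt=1$. Put $T=\sum\log a(t_i,Z_{(i)})$. On the event $\max|V_i-t_i|\le N^{-1/4}$, $T$ differs from $\sum\log a(U_i,Z_i)$ by $O(N^{3/4})$. This event has probability tending to one under both $P$ and $P_0$, and it is independent of $T$ under $P_0$. Hence $\log E_0e^T\le o(N)$.

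By Jensen's inequality, $E\log L\ge ET-\log E_0e^T$. Thus $\limsup\delta_N/N\le\iint f\log(f/a)$. The right side is made arbitrarily small by truncating $f$ above and below, smoothing in $t$, and normalizing. □

LEMMA 3.2. *Let $\Delta'$ be the loss (1.3) computed after one of the pairs $(U_i,Z_i)$ is deleted. Then $E(\Delta_N-\Delta')^2\to0$, uniformly in $i$.*

PROOF. By symmetry there are at most two cases to consider. Call the deleted pair $(U,Z)$, and let $\mathbf Z'$ be the rank order of the others. The remaining $U$'s cut $(0,1)$ into gaps $G_1,\dots,G_N$ with lengths $S_j$. Let $R$ be the index of the gap containing $U$. By (1.2),

$$\Delta_N-\Delta'=\log\frac{f(U,Z)}{r(R,Z)},\qquad r(j,z)=N\,E\Big[\int_{G_j}f(t,z)\,dt\,\Big|\,\mathbf Z'\Big]. \tag{3.1}$$

Also $P(R=j\mid\mathbf Z',Z)=r(j,Z)/N$.

We first show that

$$E\sum_j\big|E[S_j\mid\mathbf Z']-N^{-1}\big|\to0. \tag{3.2}$$

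The left side is $EY$, where $Y=\sum e_j(S_j-N^{-1})$ for suitable signs $e_j$ depending on $\mathbf Z'$. Uniform spacings are normalized independent exponential variables. So for fixed $e_j\in[-1,1]$ and $\eta>0$, Bernstein's inequality gives $\pi(Y>\eta)\le Ce^{-cN}$, with constants depending only on $\eta$. The conditional density of the order statistics given $\mathbf Z'$ is $e^{\Delta'}$. Therefore

$$P(Y>\eta)\le P(\Delta'>cN/2)+Ce^{-cN/2}\to0,$$

by Lemma 3.1 and Markov's inequality. Since $|Y|\le2$, (3.2) follows.

Let $a$ be bounded and uniformly Lipschitz in $t$. By (3.2) and the Glivenko–Cantelli theorem,

$$E\Big|\frac{a(R/N,Z)}{r(R,Z)}-1\Big|\le E\,\frac1N\sum_j|a(j/N,Z)-r(j,Z)|\le C\iint|a-f|+o(1).$$

Also $E|a(U,Z)/f(U,Z)-1|\le C\iint|a-f|$, and $a(R/N,Z)-a(U,Z)\to_p0$. Such functions $a$ are dense in $L_1$. Hence $\Delta_N-\Delta'\to_p0$.

It remains to prove that $\log^2r(R,Z)$ is uniformly integrable. The lower tail is controlled by $E[1/r(R,Z)]\le1$. For the upper tail, note that $r(j,z)$ is an average of values $NS_jf(t,z)$, and that $x[(\log x-k)^+]^2$ is convex. Jensen's inequality gives

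$$E[(\log r(R,Z)-k)^+]^2\le E[(\log(NS_R)+\log f(U,Z)-k)^+]^2. \tag{3.3}$$

Now $ES_R\le CE\sum S_j^2\le C/N$. In scheme (F), this follows by bounding $S_j$ by the sum of the masses which $FH^{-1}$ and $GH^{-1}$ give to $G_j$, and comparing with the spacings of each sample alone. Since $\sigma<\infty$, the right side of (3.3) tends to zero uniformly in $N$ as $k\to\infty$. □

THEOREM 3.1. *If $\sigma<\infty$, and in particular for all continuous $F,G$ in scheme (F), then $\operatorname{Var}\Delta_N=o(N)$ and*

$$N^{-1/2}\{\log L(\mathbf Z)-E\ell_N+\delta_N\}\to_L N(0,\sigma^2).$$

PROOF. The inequality of Efron and Stein (1981) bounds $\operatorname{Var}\Delta_N$ by the sum of the $N$ quantities in Lemma 3.2. Apply the ordinary central limit theorem to $\ell_N$. □

The Efron–Stein inequality was used for a similar linearization, of transport costs, by del Barrio and Loubes (2019).

**4. Rank order probabilities.** Suppose $J<\infty$. Let $y_0,y_1$ be the solutions of $y''=Iy$ defined by

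$$y_0(t)=t+\int_0^t(t-u)I(u)y_0(u)\,du,\qquad y_1(t)=1-t+\int_t^1(u-t)I(u)y_1(u)\,du.$$

The functions $y_0(t)/t$ and $y_1(t)/(1-t)$ satisfy Volterra equations whose kernels are bounded by $w(u)I(u)$. These equations have unique bounded solutions, which depend continuously on $I\in L_1(w\,dt)$. Put

$$D=y_0(1),\qquad K(t,u)=D^{-1}y_0(t\wedge u)\,y_1(t\vee u).$$

If $B$ is a Brownian bridge, then

$$E\exp\Big\{\sum a_iB(t_i)-\tfrac12\int IB^2\Big\}=D^{-1/2}\exp\Big\{\tfrac12\sum_{i,j}a_ia_jK(t_i,t_j)\Big\}. \tag{4.1}$$

For continuous $I$ on $[0,1]$ this is the classical Cameron–Martin evaluation; see Gel'fand and Yaglom (1960). The general case follows by approximating $I$ in $L_1(w\,dt)$. Define

$$\hat L(z)=D^{-1/2}\prod_{i=1}^Nf(t_i,z_i)\ \exp\Big\{\frac h2\sum_{i,j}K(t_i,t_j)\,s_i(z_i)\,s_j(z_j)\Big\}. \tag{4.2}$$

Following the method of Pyke and Shorack, construct the vectors $V$, with laws $\pi$, on one probability space with a bridge $B$, so that

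$$\max_i|h^{-1/2}(V_i-t_i)-B(t_i)|\to_{\text{a.s.}}0 \tag{4.3}$$

(Shorack and Wellner (1986), Section 3.1). We realize $P$ by drawing the labels from $P_V$. Let $Q$ be the law under which they are instead drawn independently of $(V,B)$ and of each other, with densities $f(t_i,\cdot)$. In scheme (F), both laws are then conditioned on $M=m$. Put

$$Y=\prod_i\frac{f(V_i,Z_{(i)})}{f(t_i,Z_{(i)})},\qquad\tilde Y=\exp\Big\{h^{1/2}\sum_iB(t_i)s_i(Z_{(i)})-\tfrac12\int IB^2\Big\}.$$

LEMMA 4.1. *Suppose $J<\infty$. Under both $P$ and $Q$, $\log Y=O_p(1)$ and $\log Y-\log\tilde Y\to_p0$. The two laws are mutually contiguous, and $\lim_{k\to\infty}\limsup_N E_Q[Y;Y>k]=0$.*

PROOF. We use Le Cam's expansion for independent observations (Le Cam and Yang (2000)) in the following form. Let $\eta_i$ have mean zero under the densities $\psi_i^2$. Suppose that $\sum E\eta_i^2$ is bounded, that $\sum E[\eta_i^2;|\eta_i|>\epsilon]\to0$ for each $\epsilon>0$, and that

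$$\sum\|\tilde\psi_i-\psi_i-\tfrac12\eta_i\psi_i\|^2\to0$$

for other densities $\tilde\psi_i^2$. Then the two product laws are mutually contiguous, and their log likelihood ratio is $\sum(\eta_i-\frac12E\eta_i^2)+o_p(1)$.

Consider scheme (R). Given $(V,B)$, take $\psi_i=\psi(t_i)$, $\tilde\psi_i=\psi(V_i)$ and $\eta_i=h^{1/2}B(t_i)s_i$. The $i$th remainder is the sum of the $i$th vector in (2.3) and the two vectors

$$(V_i-t_i-h^{1/2}B(t_i))\,\dot\psi_i,\qquad h^{1/2}B(t_i)\,(\dot\psi_i-\tfrac12s_i\psi(t_i)).$$

For the first of these, the sum of squared norms over $t_i\in[\epsilon,1-\epsilon]$ tends to zero by (4.3). Over the other indices its mean is at most $C\int wI$, the integral being taken within $2\epsilon$ of the endpoints. For the second, the mean of the whole sum tends to zero by Lemma 2.2, since $EB(t)^2=w(t)$. In the same way Lemma 2.2 shows that, in probability, $\sum E\eta_i^2\to\int IB^2$ and the Lindeberg sums tend to zero.

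Along subsequences these conditions hold almost surely, so the expansion applies conditionally on $(V,B)$. It applies equally to each parity class. This proves the first assertion in scheme (R), both for the whole sum and for each class.

In scheme (F), $p$ is continuous with integral $\lambda$, so it is bounded away from 0 and 1 on some interval. Thus (2.1), with $B$ adjoined to $V$, transfers the statements for each class under $P$.

For $Q$, note that $|p(t)-p(u)|\le2\|\psi(t)-\psi(u)\|$ and $\int\sum p(v_i)\,d\pi=N\lambda$. Lemma 2.2 and the Schwarz inequality then give $\sum p(t_i)=N\lambda+O(N^{1/2})$. By the local limit theorem for independent Bernoulli variables, the event $M=m$ has probability $\kappa'\asymp N^{-1/2}$ before conditioning. So the argument for (2.1) applies to $Q$ also. Adding the two classes proves the first assertion.

The likelihood ratio of $P$ to $Q$ is $Y$ in scheme (R) and $Y\kappa'/\kappa$ in scheme (F). Its logarithm is tight under both laws, which gives contiguity. Finally $E_Q[Y;Y>k]\le CP(Y>k)$. □

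THEOREM 4.1. *If $J<\infty$, then in either scheme*

$$L(\mathbf Z)/\hat L(\mathbf Z)\to_p1.$$

*The law of the rank order is mutually contiguous with that of independent labels having densities $f(t_i,\cdot)$, conditioned in scheme (F) on their total.*

PROOF. Write $\Pi=\prod f(t_i,Z_{(i)})$. By (1.2) and (4.1),

$$E_Q[Y\mid\mathbf Z]=L/\Pi,\qquad E_Q[\tilde Y\mid\mathbf Z]=\hat L/\Pi\ge D^{-1/2}.$$

Also

$$E_Q[\tilde Y^2\mid\mathbf Z]\le\exp\Big\{2h\sum_{i,j}(t_i\wedge t_j-t_it_j)\,s_i(Z_{(i)})\,s_j(Z_{(j)})\Big\}=O_p(1).$$

Indeed, this quadratic form is at most twice the sum of its restrictions to the two parity classes, and each restriction has bounded mean before conditioning on $M$.

For fixed $k$, Lemma 4.1 gives $E_Q|Y\wedge k-\tilde Y\wedge k|\to0$. The same lemma controls $E_Q(Y-k)^+$ as $k\to\infty$, while $E_Q[(\tilde Y-k)^+\mid\mathbf Z]\le k^{-1}O_p(1)$. Hence $(L-\hat L)/\Pi\to0$ in $Q$-probability, and so $L/\hat L\to1$. Contiguity gives the result under $P$. □

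EXAMPLE. Let $1-F=(1-G)^k$ with $k>1$. On the scale where $G$ is standard exponential, write $\eta=H'$. At $t=H(x)$ one finds $I=(\log\eta)''/\eta^2$ and $y_0=\eta(0)\eta(x)\int_0^x\eta^{-1}$. Thus $D=1+\lambda(k-1)$.

We now drop the assumption $J<\infty$. For a set $A$ of pairs $(v,z)$, let

$$\rho(A)=E_0\Big[\int1_A(v,\mathbf Z)\,\Lambda(v,\mathbf Z)^{1/2}\,\pi(dv)\Big]^2,$$

the square being inside the expectation. Write $\rho$ when $A$ is the whole space. By the Schwarz inequality,

$$Ee^{-\Delta_N/2}=E_0(L\Lambda)^{1/2}\le\rho^{1/2}. \tag{4.4}$$

LEMMA 4.2. (a) *$\rho\le CN^{1/2}\epsilon_N$.*

(b) *$\rho\le C\epsilon_N+o(1)$, provided in scheme (F) that $F,G$ are not mutually singular.*

(c) *Under Assumption 2.1, for fixed $k$ and uniformly in $y$,*

$$\rho(\{y<\log\Lambda<y+k\})\le N^{-1/2}(C\epsilon_N+o(1)).$$

PROOF. In scheme (F) let $A'=A\cap\{M=m\}$. In scheme (R) let $A'=A$ and $\kappa=1$. Then

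$$\kappa\rho(A)=\iiint1_{A'}(v,z)\,1_{A'}(v',z)\prod_i\psi(v_i,z_i)\psi(v_i',z_i)\,\nu^N(dz)\,\pi(dv)\,\pi(dv').$$

Let $q(v)$ be the essential supremum of the conditional $P_v$-probability of $A'$ given the labels of a parity class, maximized over both classes.

For given $v,v'$, one class carries at least half of $\Sigma_N$. Fix its labels. By the Schwarz inequality, integration over the other labels gives at most $[q(v)q(v')]^{1/2}$. Integration over the fixed labels then gives $\prod(1-\frac12\|\psi(v_i)-\psi(v_i')\|^2)\le e^{-\Sigma_N/4}$. Hence

$$\kappa\rho(A)\le E\big\{e^{-\Sigma_N/4}[q(V)q(V')]^{1/2}\big\}.$$

Use $q\le1$ for (a), and for (b) in scheme (R). Use Lemma 2.1 for the remaining cases. □

THEOREM 4.2. (a) *In either scheme, $\Delta_N=O_p(1)$ if $J<\infty$, and $\Delta_N\to_p\infty$ if $J=\infty$.*

(b) *In scheme (R), $\delta_N\le J$ for every $N$. Moreover $\delta_N\to\frac12\log D$ if $J<\infty$, and $\delta_N\to\infty$ otherwise.*

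PROOF. (a) If $J<\infty$, the preceding proofs give

$$\Delta_N=\log\tilde Y-\log E_Q[\tilde Y\mid\mathbf Z]+o_p(1)=O_p(1). \tag{4.5}$$

If $J=\infty$, apply (4.4) and Lemmas 4.2(b) and 2.3. This leaves scheme (F) with $F,G$ mutually singular. There $p$ takes only the values 0 and 1. The function $\Lambda(\cdot,\mathbf Z)$ has a single non-zero value, which it can take only when $\sum p(v_i)=m$. So $e^{-\Delta_N}\le\kappa\to0$.

(b) The case $J=\infty$ follows from (a) and $E\Delta_N^-\le1$. Let $J<\infty$, and apply Lemma 2.4(a) to $g=\Lambda/L$. With $a=0$ it gives $\delta_N\le E\Gamma=J$.

Now take $a^2=e^k$ with $k>0$. We have $g_a\ge g/4$ on $\{g>4e^k\}$, and $g_a\log g_a\ge-1\{g>e^k\}$ everywhere. Hence

$$\tfrac14E[\Delta_N-\log4;\ \Delta_N>k+\log4]\le E[\Gamma;\ \Delta_N>k]+e^{-k}.$$

By (2.5) and the central limit theorem in Hilbert space, $\Gamma$ converges in law to a variable with the same mean $J$. So $\Gamma$ is uniformly integrable. By (a), $\Delta_N$ is then uniformly integrable too.

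It remains to find the limit law. The form $\int I\phi^2$ has trace $J$ on the Cameron–Martin space of $B$. Choose an orthonormal basis $\phi_k$ diagonalizing it, with eigenvalues $\tau_k$. Write $B=\sum\xi_k\phi_k$ and $\theta_k=h^{1/2}\sum_i\phi_k(t_i)s_i(Z_{(i)})$. Then $D=\prod(1+\tau_k)$ by (4.1), and (4.5) reads

$$\Delta_N=\tfrac12\log D+\sum_k\Big\{\xi_k\theta_k-\tfrac12\tau_k\xi_k^2-\frac{\theta_k^2}{2(1+\tau_k)}\Big\}+o_p(1).$$

Under $Q$, Lemma 2.2 shows that the $\theta_k$ converge jointly to independent $N(0,\tau_k)$ variables, and that $\sum E\theta_k^2\to J=\sum\tau_k$. They are independent of $B$. The tails of the series are therefore uniformly negligible.

By Le Cam's third lemma, the limit under $P$ is obtained by tilting with $\exp\sum(\xi_k\theta_k-\frac12\tau_k\xi_k^2)$. After tilting, $\theta_k=\tau_k\xi_k+\tau_k^{1/2}\xi_k'$, with all $\xi_k,\xi_k'$ independent and standard normal. The $k$th term then has mean zero and variance $\tau_k/(1+\tau_k)$. So the limit has mean $\frac12\log D$. □

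The next theorem measures the loss for rough alternatives.

THEOREM 4.3. *Consider two samples, in either scheme. Suppose that $p$ is bounded away from 0 and 1 and is Hölder continuous with exponent $\beta\in(0,1)$. Then*

$$\delta_N\le CN^{(1-\beta)/(1+\beta)}.$$

*If also the oscillation of $p$ on every interval of length $u$ is at least $cu^\beta$, then $\delta_N\asymp N^{(1-\beta)/(1+\beta)}$.*

PROOF. Put $k=\lceil N^{2\beta/(1+\beta)}\rceil$ and $e=k^{1/2}/N$. Then $ke^{2\beta}\asymp1$ and $N/k\asymp N^{(1-\beta)/(1+\beta)}$.

For the upper bound, set $a_0=0$ and $a_j=\lfloor(V_{jk}-t_{jk})/e\rfloor$ for $1\le j\le N/k$. Let $\hat v_i(a)$ be the point of $[0,1]$ nearest to $t_i+ea_{\lfloor i/k\rfloor}$. Under $\pi$, $\operatorname{Var}(V_{i+r}-V_i)\le rh^2$. Hence $E|a_j-a_{j-1}|\le C$ and $E(V_i-\hat v_i)^2\le Ce^2$.

The weights $q(a)=\prod_j\frac132^{-|a_j-a_{j-1}|}$ sum to one over integer sequences. So $\tilde L(z)=\sum_aq(a)\Lambda(\hat v(a),z)$ is a density with respect to $\nu^N$, and

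$$\Delta_N\le\log\frac{\Lambda(V,\mathbf Z)}{\Lambda(\hat v(a),\mathbf Z)}-\log q(a)+\log\frac{\tilde L(\mathbf Z)}{L(\mathbf Z)}.$$

The Kullback–Leibler divergence between the labels at $t$ and at $u$ is at most $C|t-u|^{2\beta}$. In scheme (R) the three means are therefore at most $CNe^{2\beta}$, $CN/k$ and $0$.

In scheme (F) the third mean is at most $\log(1/\kappa)=O(\log N)$. For the other two use (2.1), after splitting the first term into parity classes. Each part is a log likelihood ratio $W$, so $E|W|\le EW+2$ in scheme (R).

For the lower bound, Jensen's inequality, (4.4) and Lemma 4.2(a) give $\delta_N\ge-\log\epsilon_N-O(\log N)$. Divide $(0,1)$ into $r=\lfloor N/k\rfloor$ equal intervals. Call an interval good if it contains between $k/2$ and $2k$ of the $V_i$. Comparison with independent Poisson counts shows that the probability that fewer than half are good is at most

$$CN^{1/2}2^r\{2\exp(-ck)\}^{r/2}\le\exp(-c'N).$$

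Condition on $V'$ and on the counts. The contributions of the intervals to $\Sigma_N$ are then independent. In a good interval, let $V''$ be a conditionally independent copy of the order statistics lying there, and put $W=\sum|p(V_i)-p(V_i'')|^2$.

Each of these order statistics has fourth central moment at most $Ce^4$, so $EW^2\le C(ke^{2\beta})^2\le C$. By Stirling's formula, each one in the middle half has density at least $c/e$ on an interval of length $e$. By our two hypotheses, that interval contains two subintervals of length $ce$ between which the values of $p$ differ by at least $ce^\beta$. Thus $EW\ge cke^{2\beta}\ge c$. The Paley–Zygmund inequality gives $P(W\ge c)\ge c$.

By the triangle inequality, when $W\ge c$, at least one of $V,V''$ makes a contribution to $\Sigma_N$ that is bounded below by a positive constant. The two copies have the same law. So each good interval contributes a factor at most $1-c$ to the conditional mean of $\exp(-\Sigma_N/4)$. Hence $\epsilon_N\le\exp(-cr)$. □

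REMARK. Let $\tau(t)=\sum_{j\ge0}2^{-j\beta}\operatorname{dist}(2^jt,\mathbb Z)$. This function is Hölder continuous with exponent $\beta$. At the midpoint of a dyadic interval of length $2^{-j}$ it exceeds the mean of its endpoint values by $2^{-j\beta-1}$. Thus $p=\lambda+\epsilon(\tau-\int\tau)$ satisfies both hypotheses for small $\epsilon$. Among alternatives with $p$ bounded away from 0 and 1, the term $\delta_N$ may therefore be dropped from Theorem 3.1 whenever $\beta>\frac13$, but not in general when $\beta=\frac13$.

**5. The best rank test.** Assume $0<\sigma<\infty$, and fix a power $\gamma\in(0,1)$. Let $\alpha_N$ be the least size under $P_0$ of a randomized test with power $\gamma$, and let $\alpha_N^*$ be the least size of such a test based on $\mathbf Z$. In scheme (F), $P_0$ is one member of the hypothesis $F=G$. So no test of that hypothesis with power $\gamma$ can have level below $\alpha_N$.

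Let $x=E\ell_N+O(N^{1/2})$ be the Neyman–Pearson critical value of $\ell_N$. There is a constant $C_0$ such that

$$\begin{aligned}P(y\le\ell_N\le y+1)&\le CN^{-1/2}&&\text{for all }y,\\ P(y<\ell_N<y+C_0)&\ge cN^{-1/2}&&\text{for }|y-x|\le N^{1/2}.\end{aligned} \tag{5.1}$$

The first bound is the Kolmogorov–Rogozin inequality. The second follows from the local limit theorem for identically distributed terms with finite variance (Petrov (1975) in the lattice case, Stone (1965) otherwise). In scheme (F), apply it to a sample with non-degenerate terms, conditionally on the other sample. Since $dP_0=e^{-\ell_N}dP$ on the rejection region, (5.1) gives

$$\alpha_N\asymp e^{-x}N^{-1/2}. \tag{5.2}$$

Define $b(y)=E_0(\Lambda-e^y)^+$ and $b^*(y)=E_0(L-e^y)^+$. These are the maxima of (power) $-\ e^y$(size) over all tests and over rank tests, respectively.

LEMMA 5.1. *If $J<\infty$, then $0\le b(y)-b^*(y)\le CN^{-1/2}$ for all $y$.*

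PROOF. For $g=e^{-y}\Lambda(\cdot,z)$, the difference $\int(g-1)^+d\pi-(\int g\,d\pi-1)^+$ equals the minimum in Lemma 2.4(b). Averaging over $z$ gives

$$0\le b(y)-b^*(y)\le C\,E\,\omega(\ell_N-y,\Gamma).$$

Split the unordered observations into two independent halves, halving each sample in scheme (F). Let $\Gamma_1,\Gamma_2$ be given by (2.5) with the sum restricted to one half. Then $\Gamma\le4\max(\Gamma_1,\Gamma_2)$. Also $E\Gamma_j\le C$; in scheme (F) the mean of each half sum has norm $O(N^{1/2})$, because $m=N\lambda+O(N^{1/2})$.

Given one half, the first bound in (5.1) still holds, by the randomness of the other half. Therefore

$$E\,\omega(\ell_N-y,4\Gamma_j)\le CN^{-1/2}E\sum_{-1\le i\le1+C\Gamma_j}\Big(\frac{\Gamma_j}{2+i}\Big)^{1/2}\le CN^{-1/2}(1+E\Gamma_j).$$

Since $\omega$ is non-decreasing in its second argument, the result follows. □

Let $N_k$ denote the experiment with $k$ extra observations, added to each sample in scheme (F).

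THEOREM 5.1. *Suppose $0<\sigma<\infty$.*

(a) *$\log(\alpha_N^*/\alpha_N)=\delta_N+o(N^{1/2})$.*

(b) *If $J<\infty$, then $\alpha_N^*/\alpha_N$ is bounded, and there is a fixed $k$ such that $\alpha_{N_k}^*\le\alpha_N$ for all large $N$.*

(c) *If $J=\infty$ and Assumption 2.1 holds, then $\alpha_N^*/\alpha_N\to\infty$, and for every fixed $k$ we have $\alpha_{N_k}^*>\alpha_N$ for all large $N$.*

PROOF. (a) By Theorem 3.1, the critical value of $\log L$ is $x^*=x-\delta_N+o(N^{1/2})$. For each $\epsilon>0$,

$$e^{-x^*}\ge\alpha_N^*\ge e^{-x^*-\epsilon N^{1/2}}P(x^*<\log L<x^*+\epsilon N^{1/2}),$$

and the last probability stays away from zero. Compare with (5.2).

(b) Since $b(y)=E(1-e^{y-\ell_N})^+$, (5.1) and Lemma 5.1 give, uniformly in $y$,

$$b^*(y)=P(\ell_N\ge y)+O(N^{-1/2}).$$

By the lower bound in (5.1), we may choose a constant $a$ so that $b^*(y)\ge\gamma$ at $y=x-a$. The rank test $\{L>e^y\}$ then has power at least $\gamma$. Its size satisfies

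$$(e^y-e^{y-1})\,P_0(L>e^y)\le b^*(y-1)-b^*(y)\le CN^{-1/2}.$$

By (5.2), $\alpha_N^*\le C\alpha_N$.

Let $W$ be the log likelihood ratio of the extra observations. Then $EW$ is a positive multiple of $k$, and $\operatorname{Var}W=O(k)$. Fix $u$ and condition on $W$. By (5.1), every limit point of $N^{1/2}\{P(\ell_N+W\ge x+u)-\gamma\}$ lies between

$$cE(W-u)^+-CE(W-u)^--C\quad\text{and}\quad CE(W-u)^+-cE(W-u)^-+C, \tag{5.3}$$

with constants not depending on $k$ or $u$.

For $u=EW/2$ and large $k$, the lower bound is positive. The critical value for $N_k$ is then at least $x+EW/2$. For fixed $k$ and large $N$, the earlier bounds hold for $N_k$ with constants not depending on $k$. Hence $\alpha_{N_k}^*\le Ce^{-EW/2}\alpha_N$, and a large $k$ suffices.

(c) Suppose that along a subsequence there are rank tests $\varphi$ with power $\gamma$ and size at most $C\alpha_N$. Let $A=\{x+1<\ell_N<x+a\}$. Since $b(x)\le\gamma$, (5.2) gives

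$$\tfrac12E[(1-\varphi)1_A]\le E_0[(1-\varphi)(\Lambda-e^x)^+]\le b(x)-\gamma+e^xE_0\varphi\le CN^{-1/2},$$

with $C$ not depending on $a$. By (5.1) we can fix $a$ so large that $E[\varphi1_A]\ge N^{-1/2}$.

On the other hand, $\varphi$ is a function of $\mathbf Z$, so the Schwarz inequality gives

$$E[\varphi1_A]\le e^{(x+a)/2}E_0[\varphi1_A\Lambda^{1/2}]\le\{e^{x+a}\,E_0\varphi\cdot\rho(A)\}^{1/2}.$$

Thus $\rho(A)\ge cN^{-1/2}$, contradicting Lemmas 4.2(c) and 2.3. So $\alpha_N^*/\alpha_N\to\infty$.

Finally, for fixed $k$ and large $u$, the upper bound in (5.3) is negative. The critical value for $N_k$ is then at most $x+u$, so $\alpha_{N_k}/\alpha_N$ stays away from zero. Since $\alpha_{N_k}^*/\alpha_{N_k}\to\infty$, the last assertion follows. □

For two samples with $J<\infty$ and $F\ne G$, the function $p$ is continuous and non-constant. So $0<\sigma<\infty$, and part (b) applies with no further condition.

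REMARK. The failure in (c) is due to ranking, and not to the hypothesis being composite. Under Assumption 2.1, consider the test that rejects when $\ell_N>x-C_0$ and $V\in\mathcal G_N$. By (5.1) its power is at least $\gamma$. By Lemma 2.1(b), summed over unit intervals, its null conditional size given $V$ is at most $Ce^{-x}N^{-1/2}$. It is therefore a permutation test of level $O(\alpha_N)$.

**6. Multivariate ranks.** Consider scheme (R) with $U\in(0,1)^d$ having uniform coordinates. Let $(U,Z)$ have density $f$ with respect to $du\,\nu(dz)$, where $\nu$ is the law of $Z$. Under $P_0$, the coordinates of $U$ and the label $Z$ are all independent. Let $L$ be the conditional $P_0$-expectation of $\Lambda=\prod f(U_i,Z_i)$, given the labels and the ranks in every coordinate. Define $\Delta_N,\delta_N,\sigma,\alpha_N,\alpha_N^*$ as before.

Let $J_k$ be the number (1.4) obtained when the $k$th coordinate is ranked and the other coordinates are adjoined to the label. Put $J=J_1+\dots+J_d$. When $d=2$ and there are no labels, $L/N!$ is the probability of the observed permutation under the copula with density $f$.

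THEOREM 6.1. (a) *If $\sigma<\infty$, the conclusions of Theorem 3.1 hold.*

(b) *If $J<\infty$, then $\delta_N\le J$ for every $N$. If $J=\infty$, then $\Delta_N\to_p\infty$.*

(c) *If $0<\sigma<\infty$, parts (a) and (b) of Theorem 5.1 hold.*

PROOF. Under $P_0$, the $d$ vectors of order statistics have law $\pi^d$ and are independent of the ranks and labels.

(a) Lemma 3.1 holds with $t_i$ replaced by the vector of normalized ranks. In Lemma 3.2, the gaps become the $N^d$ products of coordinate gaps, $S_j$ becomes a volume, and the normalizing factor $N$ becomes $N^d$.

Two steps need comment. In proving (3.2), the sum $\sum e_j(S_j-N^{-d})$ telescopes into $d$ sums of the one-dimensional kind. The coefficients of each lie in $[-1,1]$ and involve only the spacings of other coordinates, so the exponential bound under $\pi^d$ persists. In (3.3), $\log(N^dS_R)$ is a sum of $d$ terms of the kind already bounded.

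(b) A product of $d$ spheres $S^{2N+1}$ also has Ricci curvature $2N$. Hence Lemma 2.4 holds with $\Gamma$ equal to the sum of the $d$ forms (2.5). Its part (a) gives $\delta_N\le J$.

Suppose instead that $J_k=\infty$. Let $L^{(k)}$ and $\Delta_N^{(k)}$ correspond to ranking the $k$th coordinate only. The marginal density of the other variables cancels from $\Delta_N^{(k)}$, so Theorem 4.2 gives $\Delta_N^{(k)}\to_p\infty$. Since

$$\Delta_N=\Delta_N^{(k)}+\log(L^{(k)}/L),\qquad E(L/L^{(k)})\le1,$$

we have $\Delta_N\to_p\infty$ as well.

(c) The proofs of those two parts use only Theorem 3.1, Lemma 2.4(b), (2.5) and (5.1), all of which remain valid. □
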